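# The Exact Worst-Case Risk of Trust Regression on Linearly Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Vishwanathan, Warmuth and Denchev proposed two robust versions of logistic regression, t-logistic regression and trust regression, and asked which is better. We show that trust regression with affine scores can fail without any label noise. For every trust function and $C\ge3$ classes, the supremum of its optimal risk over linearly separable datasets is exactly $\frac1C\log((C-1)!)$. This is within 1.03 nats of uniform guessing. On nearly extremal datasets, all near-minimizers of the risk have accuracy $O(\log C/C)$. For Lipschitz trust functions, accuracy $O(C^{-1/3})$ already occurs with polynomial size and inverse-polynomial margin. As $C\to\infty$, no robust model that transforms each score separately before the softmax improves the worst-case risk by more than $o(1)$. In contrast, t-logistic regression has optimal risk zero on every separable dataset. Our examples have dimension $C-1$.

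## 1. Introduction

A probabilistic linear classifier with $C$ classes is usually trained by minimizing

$$J(\boldsymbol\theta)=\Omega(\boldsymbol\theta)+R(\boldsymbol\theta),\qquad R(\boldsymbol\theta)=\mathbb E[-\log p(y\mid x;\boldsymbol\theta)],$$

where $\Omega$ is a regularizer and $\mathbb E$ averages over the dataset. In logistic regression, $p$ is the softmax of $C$ affine scores, and one mislabeled example can have unbounded influence. Long and Servedio (2010) showed that label noise defeats a broad class of convex losses.

Ding et al. (2011) give two remedies. The first, t-logistic regression (Ding and Vishwanathan, 2010), uses a heavy-tailed exponential. The second, trust regression, passes each score through a slowly growing *s-function* before the softmax. Both meet their criterion of robustness, and the two families share a member when $C=2$. Section 8.3 of their paper asks which is better in general, and compares the weights that the two give to outliers.

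We determine how well trust regression can do when there are no outliers at all. Write $R^*=\inf R$, and let $C\ge3$.

- For every s-function, the supremum of $R^*$ over linearly separable datasets is $L_C:=\frac1C\log((C-1)!)$ (Theorems 4.1 and 4.3).
- On datasets that approach this supremum, every near-minimizer has accuracy at most $(1+H_{C-1})/C+\epsilon$, where $H_j=\sum_{i\le j}1/i$ (Theorem 4.3).
- Every robust model that transforms the scores separately before the softmax has worst-case risk at least $\log C-1-o(1)=L_C-o(1)$. The transformations may be bounded, non-monotone or class-dependent (Corollary 5.2).
- If the s-function has a Lipschitz derivative, then near-minimizers have accuracy $O(C^{-1/3})$ on a dataset whose size and inverse margin are polynomial in $C$ (Theorem 6.1).

StableMax (Prieto et al., 2025) is an instance of trust regression, so all four statements apply to it when the features are fixed.

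The closest earlier work is that of Long and Servedio (2013). They showed that a Bayes consistent generalization of the LogitBoost loss has error bounded away from zero on certain separable sources. Zhang and Agarwal (2020) related such failures to the choice of scoring functions, and Daniely et al. (2012) showed that one-versus-all halfspaces are strictly less expressive than multiclass linear classifiers.

It is also known that the tails of a link matter on separable data. Buet-Golfouse (2021) showed that heavy tails destroy margin maximization. Sablica et al. (2026) study how tails affect the relation between separation and the existence of a maximum likelihood estimate in models with a reference class. We know of no earlier exact worst-case risk for the models considered here, and of no proof that their accuracy can tend to zero.

Section 2 reviews the models and Section 3 constructs the datasets. Section 4 treats trust regression, Section 5 other robust links, and Section 6 datasets of polynomial size. A discussion and an outlook follow in Sections 7 and 8.

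## 2. Robust Generalizations of Logistic Regression

### 2.1 Risk, Margin and Robustness

A dataset is a finite list of examples $(x,y)$ with $y\in\{1,\dots,C\}$, possibly with repetitions. The symbols $\mathbb P$ and $\mathbb E$ refer to a uniformly drawn example, and logarithms are natural. The scores are $u_c=b_c+\langle\theta_c,x\rangle$, and $\boldsymbol\theta$ collects all weights and biases. A model turns the scores into probabilities $p_c$, and its loss is $l=-\log p_y$.

The *accuracy* is $\mathbb P(u_y=\max_cu_c)$, so ties count as correct. A dataset has *margin* $\gamma>0$ if there are affine functions $v_1,\dots,v_C$ such that, on every example, $|v_c(x)|\le1$ for all $c$ and $v_y(x)-v_c(x)\ge\gamma$ for all $c\ne y$. It is *separable* if it has some margin.

The infimum $R^*$ need not be attained, so we call $\boldsymbol\theta$ a *$\delta$-minimizer* if $R(\boldsymbol\theta)\le R^*+\delta$. For any $\delta>0$, the global minimizers of $J$ with an $L_1$ or $L_2$ regularizer are $\delta$-minimizers once the regularization constant is small enough.

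We call a model *robust* if

$$I=\langle\boldsymbol\theta,\nabla_{\boldsymbol\theta}\,l\rangle=\sum_cu_c\frac{\partial l}{\partial u_c}$$

is bounded over all scores and labels. This is the criterion that Ding et al. (2011, Lemma 5.2) state and then verify for both of their models.

### 2.2 t-logistic Regression

For $t>1$ and $v\le0$, let $\exp_t(v)=(1-(t-1)v)^{-1/(t-1)}$. The t-logistic model is $p_c=\exp_t(u_c-g_t)$, where $g_t\ge\max_cu_c$ makes the probabilities sum to one. Its robustness is due to Ding et al. (2011); we include a short proof.

**Proposition 2.1** *The t-logistic model is robust. On a separable dataset it has $R^*=0$, and every $\delta$-minimizer has accuracy at least $1-\delta/\log2$.*

**Proof** Let $W=\sum_cp_c^t$. Differentiating the normalization gives $\partial g_t/\partial u_c=p_c^t/W$, so $\partial l/\partial u_c=p_y^{t-1}(p_c^t/W-1_{c=y})$. These derivatives sum to zero. We may therefore replace $u_c$ in $I$ by $u_c-g_t=(1-p_c^{1-t})/(t-1)$, which gives

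$$I=\frac{1-p_y^{t-1}/W}{t-1}.$$

This is bounded because $0\le p_y^{t-1}/W\le1/\max_cp_c\le C$.

For the scores $u_c=\tau v_c$ and $c\ne y$, we have $p_c\le\exp_t(-\tau\gamma)\to0$ as $\tau\to\infty$. Hence $R^*=0$. Finally, a misclassified example has $p_y\le1/2$ and so has loss at least $\log 2$. ■

### 2.3 Trust Regression and Coordinatewise Models

A *coordinatewise model* is given by continuously differentiable links $s_1,\dots,s_C$. We write

$$p_c=\frac{e^{s_c(u_c)}}{\sum_je^{s_j(u_j)}},\qquad K=\max_c\sup_u|u\,s_c'(u)|.$$

*Trust regression* uses the same *s-function* $s$ for all classes. This means that $s$ is odd, $s'(0)=1$, and on $[0,\infty)$ the *trust function* $s'$ is nonincreasing while $us'(u)$ is nondecreasing with a finite limit. That limit is $K$. It follows that $0<s'\le1$, that $s(\infty)=\infty$, and that

$$s(\alpha u)-s(u)\to K\log\alpha\quad\text{as }u\to\infty,\text{ for each }\alpha>0.\tag{1}$$

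The main example of Ding et al. is $s(u)=K\operatorname{arcsinh}(u/K)$. StableMax is $s(u)=\operatorname{sign}(u)\log(1+|u|)$ (Prieto et al., 2025, Proposition 1). Both have Lipschitz derivatives.

Other links with finite $K$ include the Taylor softmax $\log(1+u+u^2/2)$ (de Brébisson and Vincent, 2016) and logit soft-capping by a scaled $\tanh$ (Gemma Team, 2024).

**Lemma 2.2** *A coordinatewise model satisfies $K/2\le\sup|I|\le2K$. In particular, it is robust if and only if $K<\infty$.*

**Proof** We have $I=\sum_cp_cu_cs_c'(u_c)-u_ys_y'(u_y)$, which gives the upper bound. If $u_c=u$ and all other scores vanish, then the values of $I$ for $y=c$ and for $y\ne c$ differ by $us_c'(u)$. ■

Robustness therefore makes the links insensitive to small relative changes in a score.

**Lemma 2.3** *Let $0\le\eta\le1/2$ and $K<\infty$.*

*(a) If $|u-\tilde u|\le\eta|\tilde u|$, then $|s_c(u)-s_c(\tilde u)|\le2K\eta$.*

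*(b) If $s$ is an s-function and $|u-\tilde u|\le\eta\max(1,|\tilde u|)$, then $|s(u)-s(\tilde u)|\le(2K+1)\eta$.*

**Proof** Part (a) is trivial if $\tilde u=0$. Otherwise $|s_c'|\le2K/|\tilde u|$ between $u$ and $\tilde u$. Part (b) follows from (a) if $|\tilde u|\ge1$, and from $|s'|\le1$ if not. ■

We will combine this with the following bound. If $A$ is a set of classes containing $y$, and $|s_c(u_c)-F_c|\le\zeta$ for all $c\in A$, then

$$l\ \ge\ \log\sum_{c\in A}e^{F_c}-F_y-2\zeta.\tag{2}$$

## 3. Tiered Datasets

Each example will rank the classes, with gaps that shrink rapidly toward the top of the ranking. The label is the top class. The features are centered, so a nonconstant score for class $c$ must also depend on some other class. When that class is ranked low, it sets the size of the score, and the link cannot resolve the small gaps at the top.

Fix integers $C=k_0>k_1>\dots>k_m\ge1$ and $n\ge1$, and a real $M>2$. A position $j$ with $k_i<j\le k_{i-1}$ belongs to *tier* $i$ and has depth $h_j=M^{1-i}$. Put $h_j=M^{-m}$ for $2\le j\le k_m$, and $h_1=0$.

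The *tiered dataset* has one example for each permutation $\pi$ of the classes and each $\xi\in\{1,1+\frac1n,\dots,2\}^C$, namely

$$z_{\pi(j)}=h_j\xi_j,\qquad x_c=\frac1C\sum_az_a-z_c,\qquad y=\pi(1).$$

The functions $v_c=x_c/2$ show that it has margin $M^{-m}/2$.

The features lie in the $(C-1)$-dimensional space of vectors with sum zero. We may therefore assume that every $\theta_c$ has sum zero, and then $u_c=b_c-\langle\theta_c,z\rangle$. The coordinates of $\theta_c$ other than the $c$-th carry at least half of $\|\theta_c\|_1$. So each class $c$ has a *pivot* $a\ne c$ with

$$|\theta_{ca}|\ge\|\theta_c\|_1/(2C).\tag{3}$$

Let $S_k=\{\pi(1),\dots,\pi(k)\}$, and let $\mathcal F_k$ denote the information $(\pi(j),\xi_j)_{j>k}$. It determines $S_k$ and the truncated scores

$$u_c^{(k)}=b_c-\sum_{j>k}\theta_{c\pi(j)}h_j\xi_j,\qquad\text{which satisfy}\qquad|u_c-u_c^{(k)}|\le2h_k\|\theta_c\|_1.\tag{4}$$

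The factors $\xi_j$ are there to prevent cancellation in these sums.

**Lemma 3.1** *Let $\mu=\max(|b|,|\alpha_1|,\dots,|\alpha_C|)$. For uniform $\xi$, the event $|b+\sum_j\alpha_j\xi_j|<\mu/(8Cn)$ has probability at most $1/n$.*

**Proof** Assume $\mu>0$. If all $|\alpha_j|<\mu/(4C)$, then $|b|=\mu$ and the absolute value is at least $\mu/2$. Otherwise choose $j$ with $|\alpha_j|\ge\mu/(4C)$ and fix the other coordinates of $\xi$. The $n+1$ possible values of the sum are at least $\mu/(4Cn)$ apart, so at most one of them lies in the event. ■

## 4. Worst-Case Risk and Accuracy of Trust Regression

### 4.1 An Upper Bound

The upper bound uses the standard device of subtracting the score of a reference class.

**Theorem 4.1** *For every s-function and every separable dataset, $R^*\le L_C$.*

**Proof** Fix a class $a$, put $u_c=\tau(v_c-v_a)$, and let $\tau\to\infty$. On a given example, order the classes by decreasing $v_c$, breaking ties by index. Let $r$ be the position of $a$.

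If $r=1$, then $u_y=0$ and all other scores tend to $-\infty$, so the loss tends to zero. If $r\ge2$, then $s(u_y)\to\infty$. At most $r-1$ classes have positive scores, and each contributes at most $e^{s(u_y)}$ to the normalizer. Every other class contributes at most $1$. Hence $\limsup l\le\log(r-1)$.

Averaging over $a$ gives $\frac1C\sum_{r=2}^C\log(r-1)=L_C$ on every example, and the claim follows. ■

### 4.2 A Common Pivot

For the rest of this section take $m=C-1$ and $k_i=C-i$, so that $h_j=M^{j-C}$ for $j\ge2$. The next lemma shows that bounded losses force something like a reference class.

**Lemma 4.2** *Let $s$ be an s-function, $C\ge3$ and $B>0$. Put $\lambda=\frac1{32C}e^{-(B+1)/s'(1)}$, and let $M\ge2/\lambda$. Suppose that every example has loss at most $B$, and let $N=\max_c\|\theta_c\|_1$. Then there is a class $a$ such that*

$$\max(1,|b_c|,|\theta_{ca}|)\ge\lambda N\quad\text{for all }c\ne a.\tag{5}$$

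**Proof** Let $c^*$ attain $N$, and let $a$ be its pivot. By (3), there is $\xi^*\in\{1,2\}$ such that $V=b_{c^*}-\theta_{c^*a}\xi^*$ has $|V|\ge N/(4C)$. Consider the examples with $\pi(C)=a$ and $\xi_C=\xi^*$. Every label other than $a$ occurs among them.

On these examples, (4) with $k=C-1$ gives $|u_{c^*}-V|\le2N/M\le\lambda N$. Suppose that some $c\ne a$ violates (5). Then $\lambda N>1$, and (4) also gives $|u_c|\le4\lambda N$. Moreover $u_{c^*}$ has the sign of $V$, and $|u_{c^*}|\ge N/(8C)$. Since $s'(u)\ge s'(1)/u$ for $u\ge1$,

$$s(|u_{c^*}|)-s(|u_c|)\ \ge\ s'(1)\log\frac{N/(8C)}{4\lambda N}\ =\ B+1.$$

If $V>0$, such an example with label $c$ has loss at least $s(u_{c^*})-s(u_c)>B$. If $V<0$, one with label $c^*$ has loss at least $s(u_c)-s(u_{c^*})>B$. Both cases contradict the assumption. ■

### 4.3 The Matching Lower Bound

**Theorem 4.3** *Let $C\ge3$ and $0<\epsilon<1$. There is $\delta=\delta(C,\epsilon)>0$ such that, for every s-function, some separable dataset of dimension $C-1$ has both of the following properties.*

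1. *$R^*\ge L_C-\epsilon$.*
2. *Every $\delta$-minimizer has accuracy at most $(1+H_{C-1})/C+\epsilon$.*

**Proof** Take the tiered dataset and repeat each example with label $c$ exactly $w_c=T+c$ times, for an integer $T$ chosen below. The vector $\xi$ remains uniform and independent of $\pi$.

*Cells.* For a class $a$, let $r$ be its position in $\pi$, and let $S=S_{r-1}$. Partition the examples with $r\ge2$ into *cells* according to $r$ and $\mathcal F_{r-1}$. Within a cell, $S$ and $\tilde u_c=u_c^{(r-1)}$ are constant, and the label has distribution $q_c=w_c/\sum_{j\in S}w_j$ on $S$. Define

$$E_a=\mathbb E\big[1_{r\ge2}\log(1/q_y)\big],\qquad P_a=\mathbb P(r=1)+\mathbb P(r\ge2,\ y=\max S).$$

These numbers depend only on $a$, $C$ and $T$. As $T\to\infty$, they tend to $L_C$ and $(1+H_{C-1})/C$ respectively.

*Parameters.* Choose $T$ so that $E_a\ge L_C-\epsilon/2$ and $P_a\le(1+H_{C-1})/C+\epsilon/3$ for all $a$. Put

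$$g=\frac1{C(T+C)},\qquad\delta=\frac{\epsilon g^2}{48},\qquad n=\Big\lceil\frac{2C\log C}\delta\Big\rceil.$$

The number of examples does not depend on $M$. Let $B$ be that number times $1+\log C$, and take $\lambda$ from Lemma 4.2. Finally, choose $M\ge2/\lambda$ so large that

$$\eta:=\frac{16Cn}{\lambda M}\le\frac12,\qquad\zeta:=(2K+1)\eta\le\frac\delta4.$$

*Step 1: $R^*\le E_a$ for every $a$.* Use the scores $u_c=\tau w_c^{1/K}(x_c-x_a)$ with $\tau\to\infty$. Since $M>2$, the classes ranked above $a$ have positive scores, and those below have negative scores. If $r=1$, the loss tends to zero.

If $r\ge2$, the classes outside $S$ contribute negligibly to the normalizer. For $c\in S$ we have $u_c\le(w_c/w_y)^{1/K}u_y$, so (1) gives $\limsup e^{s(u_c)-s(u_y)}\le w_c/w_y$. Hence $\limsup l\le\log(1/q_y)$.

*Step 2: the risk.* Let $\boldsymbol\theta$ be a $\delta$-minimizer. Its risk is at most $1+\log C$, so every loss is at most $B$. From now on let $a$ be the class from Lemma 4.2. Call a cell *good* if

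$$\max(1,|\tilde u_c|)\ge\frac{\lambda Nh_r}{8Cn}\quad\text{for all }c\in S.$$

If $\lambda N\le1$, every cell is good. Otherwise, for each $\pi$ and each $c\in S$, inequality (5) lets us apply Lemma 3.1 to $\tilde u_c$ with $\mu\ge\lambda Nh_r$. In both cases, the cells that are not good have total probability at most $C/n$.

On a good cell, (4) gives

$$|u_c-\tilde u_c|\le2Nh_r/M\le\eta\max(1,|\tilde u_c|)\quad\text{for }c\in S.$$

By Lemma 2.3(b), $|s(u_c)-s(\tilde u_c)|\le\zeta$. Let $\tilde p$ be the softmax of $(s(\tilde u_c))_{c\in S}$. By (2), the mean loss on the cell is at least the entropy of $q$ plus $\mathrm{KL}(q\|\tilde p)-2\zeta$. Losses are nonnegative, entropies are at most $\log C$, and $(C\log C)/n+2\zeta\le\delta$. Therefore

$$R(\boldsymbol\theta)\ \ge\ E_a-\delta+\mathbb E\big[1_{\rm good}\,\mathrm{KL}(q\|\tilde p)\big].\tag{6}$$

Every $\delta$-minimizer thus has risk at least $L_C-\epsilon$, which proves the first property.

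*Step 3: the accuracy.* By Step 1, $R(\boldsymbol\theta)\le E_a+\delta$. So the expectation in (6) is at most $2\delta$.

Suppose that a good cell contains a correctly classified example whose label $c$ differs from $c^+=\max S$. On that example $u_c\ge u_{c^+}$, so $s(\tilde u_c)\ge s(\tilde u_{c^+})-2\zeta$. It follows that $\tilde p_{c^+}-\tilde p_c\le2\zeta\le g/2$. On the other hand, $q_{c^+}-q_c\ge g$. Hence $\|q-\tilde p\|_1\ge g/2$, and Pinsker's inequality gives $\mathrm{KL}(q\|\tilde p)\ge g^2/8$.

Such cells have total probability at most $16\delta/g^2=\epsilon/3$. The accuracy is therefore at most $P_a+\epsilon/3+C/n$. Since $C/n\le\epsilon/3$, the second property follows. ■

Theorems 4.1 and 4.3 show that the worst-case value of $R^*$ is exactly $L_C$, whatever the s-function. Uniform guessing has risk $\log C$. By Stirling's formula, $\log C-L_C$ tends to $1$ and satisfies

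$$\log C-L_C\le1+\frac{\log(C/(2\pi))}{2C}<1.03.$$

Table 1: Worst-case risk of trust regression on separable data, and the accuracy bound of Theorem 4.3 as $\epsilon\to0$.

| $C$ | Uniform guessing, $\log C$ | Worst-case risk, $L_C$ | Accuracy bound |
|---|---|---|---|
| 3 | 1.099 | 0.231 | 83.3% |
| 10 | 2.303 | 1.280 | 38.3% |
| 100 | 4.605 | 3.591 | 6.2% |
| 1000 | 6.908 | 5.905 | 0.85% |

## 5. Generalization to All Robust Coordinatewise Models

Lemma 4.2 used the shape of an s-function. For arbitrary robust links, different classes may use different pivots. We handle this by revealing the ranking one tier at a time, from the bottom.

**Theorem 5.1** *Consider a tiered dataset with $M\ge64C^2n$. Let $\rho_i=(k_{i-1}-k_i)/(C-1)$ and $\rho=\sum_{i=1}^m\rho_i$. Every robust coordinatewise model satisfies*

$$R^*\ \ge\ \sum_{i=1}^m\rho_i\log k_i+\rho\log\rho-\frac{m-1}{k_m}-\frac{1+\log C}n-\frac{128KC^2n}M.$$

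**Proof** Fix $\boldsymbol\theta$ and a pivot for each class. Let $A_i$ consist of the classes $c\in S_{k_i}$ whose pivot is in tier $i$ and for which

$$|u_c^{(k_i)}|\ge\frac{M^{1-i}\|\theta_c\|_1}{16C^2n}.$$

These sets are disjoint. For $c\in A_i$ put $F_c=s_c(u_c^{(k_i)})$. Both $A_i$ and these values are determined by $\mathcal F_{k_i}$. Since $h_{k_i}\le M^{-i}$, inequality (4) and Lemma 2.3(a) give

$$|s_c(u_c)-F_c|\le\zeta:=64KC^2n/M.$$

The position of the pivot of $y$ is uniform on $\{2,\dots,C\}$. By (3) and Lemma 3.1, the probability $\sigma_i=\mathbb P(y\in A_i)$ satisfies

$$(1-1/n)\rho_i\le\sigma_i\le\rho_i.\tag{7}$$

Let $Z_i=\sum_{c\in A_i}e^{F_c}$ and $Z=\sum_iZ_i$. We apply (2) when $y\in\bigcup_iA_i$, and use $l\ge0$ otherwise. This gives

$$R(\boldsymbol\theta)+2\zeta\ \ge\ \sum_i\mathbb E\Big[1_{y\in A_i}\log\frac{Z_i}{e^{F_y}}\Big]+\mathbb E\sum_i1_{y\in A_i}\log\frac Z{Z_i}.\tag{8}$$

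Put $\alpha_i=|A_i|/k_i$, $\beta_i=|A_i\cap S_{k_m}|/k_m$ and $\beta=\sum_i\beta_i$. Terms with coefficient zero are read as zero.

Given $\mathcal F_{k_i}$, the label is uniform on $S_{k_i}$, so $\mathbb E\alpha_i=\sigma_i$. Cross-entropy is at least entropy, so the $i$-th term of the first sum in (8) is at least

$$\mathbb E[\alpha_i\log|A_i|]=\sigma_i\log k_i+\mathbb E[\alpha_i\log\alpha_i].$$

Given $\mathcal F_{k_m}$, all the $Z_i$ are fixed, and $y\in A_i$ has probability $\beta_i$. By the same inequality, the second part of (8) is at least

$$\mathbb E\sum_i\beta_i\log\frac\beta{\beta_i}=\mathbb E[\beta\log\beta]-\sum_i\mathbb E[\beta_i\log\beta_i].$$

Next we compare $\beta_i$ with $\alpha_i$. Given $\mathcal F_{k_i}$, the set $S_{k_m}$ is a uniform $k_m$-subset of $S_{k_i}$. So $\beta_i$ has conditional mean $\alpha_i$ and conditional variance at most $\alpha_i/k_m$. Using $\log v\le v-1$,

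$$\mathbb E[\beta_i\log\beta_i]-\mathbb E[\alpha_i\log\alpha_i]=\mathbb E\Big[\beta_i\log\frac{\beta_i}{\alpha_i}\Big]\le\frac1{k_m}.$$

For $i=m$ this difference is zero. Jensen's inequality gives $\mathbb E[\beta\log\beta]\ge\sigma\log\sigma$, where $\sigma=\sum_i\sigma_i$. Altogether,

$$R(\boldsymbol\theta)+2\zeta\ \ge\ \sum_i\sigma_i\log k_i+\sigma\log\sigma-\frac{m-1}{k_m}.$$

By (7), replacing $\sigma_i$ by $\rho_i$ in the sum costs at most $(\log C)/n$. Replacing $\sigma$ by $\rho$ costs at most $1/n$, because $v\log v$ has derivative at most $1$ on $(0,1]$. ■

**Corollary 5.2** *Let $K_0\ge1$ and $C\ge3$. The following hold, with absolute implied constants.*

*(a) On some separable dataset, all coordinatewise models with $K\le K_0$ have $R^*\ge\log C-1-O(C^{-1/3}\log C)$.*

*(b) On some dataset of margin $1/(128K_0C^4)$, all such models have $R^*\ge\log C-\log\log C-O(1)$.*

*(c) For $C=4$ and $0<\gamma\le10^{-6}$, there is a dataset of margin $\gamma$ on which all coordinatewise models with $K\le10^{-7}/\gamma$ have $R^*\ge0.1$.*

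**Proof** In (a) and (b) we may assume that $C$ is large. Take $n=C$ and $M=64K_0C^4$, so that the last two terms in Theorem 5.1 are $O(\log C/C)$.

For (a), let $k=\lceil C^{2/3}\rceil$, $m=\lfloor C/k\rfloor-1$ and $k_i=C-ik$. Then $k\le k_m<2k$, and

$$\sum_i\rho_i\log k_i\ \ge\ \frac1C\int_{k_m-k}^{C-k}\log v\,dv\ \ge\ \log C-1-\frac{2k\log C}C.$$

Also $\rho\log\rho\ge\rho-1\ge-2k/(C-1)$ and $(m-1)/k_m\le C/k^2$.

For (b), take $m=1$ and $k_1=\lceil C/\log C\rceil$, so that $\rho=1-O(1/\log C)$.

For (c), take $m=1$, $k_1=2$, $n=50$ and $M=1/(2\gamma)$. The bound becomes

$$\tfrac23\log\tfrac43-\tfrac{1+\log4}{50}-204800K\gamma\ \ge\ 0.1.\qquad■$$

Theorem 4.1 shows that the constant $1$ in (a) is optimal. The order $1/\gamma$ in (c) is optimal as well. Indeed, for any s-function and any dataset of margin $\gamma$, take $u_c=\tau(2+v_c)$ with $\tau\to\infty$. By (1), each ratio $p_c/p_y$ with $c\ne y$ has limit at most $(1-\gamma/3)^K$, so

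$$R^*\le(C-1)e^{-K\gamma/3}.\tag{9}$$

## 6. Datasets of Polynomial Size and Margin

The datasets of Theorem 4.3 are very large and have very small margin. Neither feature is needed for the accuracy to tend to zero.

We build tight clusters of examples with different labels. In most clusters, classifying two examples correctly forces their losses to be nearly equal. Random multiplicities then rule out such ties at all near-minimizers. This last step borrows the idea of the isolation lemma of Mulmuley et al. (1987).

We also use the following consequence of the theorem of Vapnik and Chervonenkis (1971). Fix a distribution and a suitably measurable family of sets of VC dimension $d$. With positive probability, a sample of size $O(d\epsilon^{-2}\log(2d/\epsilon))$ gives every set a frequency within $\epsilon$ of its probability.

**Theorem 6.1** *Let $s$ be an s-function with Lipschitz derivative. There is a polynomial $P$, depending only on $s$, such that the following holds for every $C\ge3$. Some dataset of dimension $C-1$ has at most $P(C)$ examples and margin $1/P(C)$, and every $1/P(C)$-minimizer on it has accuracy $O(C^{-1/3})$. The implied constant is absolute.*

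**Proof** *Step 1: the clusters.* Let $k=\lceil C^{1/3}\rceil$. Draw a *center* $z\in\mathbb R^C$ as follows. Choose a uniform $k$-set $S$ of classes, put $z_c=0$ on $S$, and draw the other coordinates independently and uniformly from $[1,2]$. For $b\in\mathbb R$ and a vector $\theta$ with sum zero, consider the slab

$$\{z:\ |b-\langle\theta,z\rangle|<\|\theta\|_1/(4C^3)\}.$$

It is empty if $\theta=0$. Otherwise $\theta$ has a positive and a negative coordinate, each of absolute value at least $\|\theta\|_1/(2C)$. Both indices lie in $S$ with probability at most $k^2/C^2$. If one of them does not, then conditioning on all other coordinates shows that $z$ is in the slab with probability at most $1/C^2$.

Slabs are intersections of two halfspaces, so they have VC dimension $O(C)$. We can therefore fix $O(C^5\log C)$ centers such that every slab contains at most a fraction $(k^2+2)/C^2$ of them.

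Each center gives a *cluster* of $k$ examples, one for each label $y\in S$. Its feature vector is the orthogonal projection of $\omega e_y-z$ onto the vectors with sum zero. Here $e_y$ is a coordinate vector, and $0<\omega\le1/(8C^3)$ is chosen below. The functions $v_c=x_c/3$ show that the margin is $\omega/3$. Let $\nu$ be the total number of these examples.

As before, we may assume that each $\theta_c$ has sum zero. Call a cluster *stable* for $\boldsymbol\theta$ if its center lies in none of the $C$ slabs of the pairs $(b_c,\theta_c)$. For every $\boldsymbol\theta$, at most a fraction $(k^2+2)/C$ of the clusters are unstable.

On a stable cluster, put $\tilde u_c=b_c-\langle\theta_c,z\rangle$. Then $|u_c-\tilde u_c|\le4C^3\omega|\tilde u_c|$ for all $c$, and Lemma 2.3(a) gives

$$|s(u_c)-s(\tilde u_c)|\le\zeta:=8KC^3\omega.\tag{10}$$

Our choice of $\omega$ will ensure that $\zeta\le1/8$.

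*Step 2: two correct examples in one cluster.* Suppose that distinct examples $i,j$ in a stable cluster are both correctly classified. Let $\Delta=l_i-l_j$ be the difference of their losses. Each loss equals $\log\sum_ce^{s(u_c)}-\max_cs(u_c)$, so (10) gives

$$|\Delta(\boldsymbol\theta)|\le4\zeta.\tag{11}$$

We now find a curve through $\boldsymbol\theta$ along which $\Delta$ changes at a definite rate. Let $c$ be the label of example $i$, and let $\sigma\in\mathbb R$ be the parameter of the curve. If $|\tilde u_c|\ge1$, multiply $(b_c,\theta_c)$ by $e^\sigma$. Otherwise add $\sigma$ to $b_c$.

On any example, the function $\phi(\sigma)=s(u_c(\sigma))$ has $|\phi'|\le\max(K,1)$. In the second case, $\phi'$ is Lipschitz by assumption. In the first case, $\phi'=\psi(u_c(\sigma))$ with $\psi(u)=us'(u)$. This is $K$-Lipschitz in $\sigma$, because $\psi$ is odd and

$$0\le\psi(e^hu)-\psi(u)\le(1-e^{-h})\psi(e^hu)\le Kh\qquad(u,h>0).$$

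As a function of $s(u_c)$, the loss has first and second derivatives bounded by $1$. So along the curve every loss has a $\Lambda$-Lipschitz derivative, where $\Lambda\ge1$ depends only on $s$.

On examples $i$ and $j$, the derivatives $\phi_i'(0)$ and $\phi_j'(0)$ have the same sign and absolute value at least $\kappa=s'(2)/2$. In the first case this holds because $u_c$ has the sign of $\tilde u_c$ and $|u_c|\ge1/2$. In the second case it holds because $|u_c|\le3/2$. Now

$$\Delta'(0)=-(1-p_c(x_i))\,\phi_i'(0)-p_c(x_j)\,\phi_j'(0).$$

By (10), $p_c(x_j)\ge e^{-4\zeta}p_c(x_i)\ge p_c(x_i)-1/2$. Therefore

$$|\Delta'(0)|\ge\kappa/2.\tag{12}$$

*Step 3: the multiplicities.* Put $Q=4\nu^2$ and $\epsilon=\kappa^2/(256Q\nu\Lambda)$. Take the largest $\omega\le1/(8C^3)$ for which $8Q\zeta\le\epsilon$. For $w\in\{Q+1,\dots,2Q\}^\nu$, let $G_w=\sum_iw_il_i$ and $V(w)=\inf G_w$.

Call a pair $i\ne j$ in one cluster *bad* for $w$ if some $\boldsymbol\theta$ with $G_w(\boldsymbol\theta)\le V(w)+\epsilon$ makes the cluster stable and classifies both examples correctly. We claim that the pair is bad for at most one $w$ on each line with direction $e_i-e_j$.

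Suppose that it is bad for both $w$ and $w'=w+d(e_i-e_j)$, where $1\le|d|\le Q$. Let $\boldsymbol\theta$ and $\boldsymbol\theta'$ be the respective witnesses. Since $G_{w'}=G_w+d\Delta$, inequality (11) gives

$$V(w)\le G_w(\boldsymbol\theta')\le V(w')+\epsilon+4Q\zeta,$$

and then

$$G_{w'}(\boldsymbol\theta)\le V(w)+\epsilon+4Q\zeta\le V(w')+3\epsilon.$$

Thus $\boldsymbol\theta$ is within $3\epsilon$ of the infimum for both $G_w$ and $G_{w'}$.

A function on $\mathbb R$ with an $L$-Lipschitz derivative has slope at most $\sqrt{2LE}$ in absolute value wherever it is within $E$ of its infimum. Apply this to $G_w$ and $G_{w'}$ along the curve of Step 2, with $L=2Q\nu\Lambda$ and $E=3\epsilon$. Subtracting the two slopes gives

$$|d\,\Delta'(0)|\le2\sqrt{12Q\nu\Lambda\epsilon}<\kappa/2.$$

This contradicts (12) and proves the claim.

The $Q^\nu$ weight vectors lie on fewer than $2Q^{\nu-1}$ such lines. So each pair is bad for at most a fraction $2/Q$ of them. There are at most $\nu^2$ pairs, and hence some $w$ has no bad pair.

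Repeat example $i$ exactly $w_i$ times, which gives at most $2Q\nu$ examples. With $\delta=\epsilon/(2Q\nu)$, every $\delta$-minimizer classifies correctly at most one of the $k$ distinct examples of each stable cluster. The multiplicities differ by at most a factor of two, so its accuracy is at most

$$2\Big(\frac1k+\frac{k^2+2}C\Big)=O(C^{-1/3}).$$

Finally, $\nu$, $Q$, $1/\delta$ and $1/\omega$ are all bounded by a polynomial in $C$. ■

## 7. Discussion

### 7.1 Comparing the Two Models

The t-logistic model subtracts its normalizer before applying the heavy-tailed function, so it depends only on differences of scores. Trust regression compresses each score first. It can then resolve the top classes only if their scores are not dominated by a large common offset, and our datasets prevent any affine choice of scores from removing that offset.

Increasing $K$ repairs this only by giving up robustness. By Lemma 2.2, Corollary 5.2(c) and (9), a coordinatewise model needs $\sup|I|$ of order $1/\gamma$ to reach risk below $0.1$ on all four-class datasets of margin $\gamma$, and this order suffices. For t-logistic regression, $\sup|I|$ does not depend on the margin.

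### 7.2 Scope of the Results

All results concern affine scores on fixed features. They say nothing about networks that learn their features. The accuracy bounds concern near-minimizers of the unregularized risk, and so cover weak regularization only. For links that are not s-functions, we bound the risk but not the accuracy.

The datasets are worst cases, but the pattern agrees with the experiments of Ding et al. (2011). Their columns labeled "Forget", which we take to be trust regression, are competitive on binary data, where Theorem 4.1 gives $L_2=0$. On the 52-class `rcv1` data, with an $L_2$ regularizer and no added noise, they report 32.88% test error against 7.43% for t-logistic regression. We have not shown that our mechanism causes this gap.

## 8. Conclusion and Outlook

On separable data, the worst-case optimal risk of trust regression is exactly $\frac1C\log((C-1)!)$ for every s-function, and the accuracy of its near-minimizers can tend to zero as $C$ grows. No robust coordinatewise link does asymptotically better in risk. Since t-logistic regression is robust and fits every separable dataset, it is the better of the two in this worst-case sense.

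Two questions remain open. We do not know whether the accuracy bound $(1+H_{C-1})/C$ can be lowered. We also do not know the worst-case risk when the dimension stays fixed as $C$ grows.
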